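# Almost-Sure Social Balance from Generic Appraisals under Asynchronous Updates: Any Two of Homophily, Influence and Reciprocity Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** The homophily-based and influence-based models of Mei, Cisneros-Velarde, Chen, Friedkin and Bullo keep real-valued appraisals bounded without an imposed cap, but their convergence theorems assume that no appraisal fades to zero. We remove this assumption for asynchronous versions of the models. At each time, one independently drawn appraisal moves part of the way (more than half, for a self-appraisal) toward the value prescribed by homophily, influence or reciprocity. Suppose that at least two of these mechanisms are active, with arbitrary positive frequencies. We prove that, for every group size and Lebesgue-almost every directed initial appraisal matrix, the network almost surely becomes complete and balanced in finite time, and the appraisals converge to nonzero limits. For homophily with reciprocity, the same holds from every connected initial network with positive self-appraisals. The proof has two parts. First, we show that the dynamics have no unbalanced traps, using a positivity theorem for the entrywise inequality $X^2\le DX$. Second, we show that the process escapes from fragmented equilibria, including those with neutral directions. Influence alone can fail with positive probability on an open set. Homophily alone and the synchronous models are not settled here.

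## 1 Introduction

**Motivation and problem description.** Social balance theory [1, 2] singles out the signed networks that consist of one friendly faction or two hostile ones. Its dynamic counterpart asks for plausible rules of individual behavior that bring an arbitrary network to such a state.

Mei, Cisneros-Velarde, Chen, Friedkin and Bullo [3] introduced two such rules for a real appraisal matrix $X$. With $W=\operatorname{diag}(|X|\mathbf 1)^{-1}X$, homophily replaces $X$ by $WX^\top$, and influence replaces it by $WX$. Both rules are bounded and scale invariant. The main theorems of [3] say that balance is reached if and only if all appraisals stay away from zero. Whether this *non-vanishing appraisal condition* holds is left to simulations, which favor homophily over influence. The paper ends by asking about asynchronous pairwise updates, and about when one mechanism prevails over the other.

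We take up these two questions. Individuals revise one appraisal at a time and may use different mechanisms on different occasions. There are two obstacles to a convergence theorem. The network might be trapped among unbalanced states while its appraisals decay. It might also approach a fragmented state, in which some agents become indifferent to the others.

**Literature review.** Single-link dynamics with binary signs were studied by Antal, Krapivsky and Redner [4]. Their constrained dynamics, in which a link responds to all of its triads, has unbalanced jammed states [4, 5]. The continuous-time models in [6, 7, 8] allow real appraisals, but they diverge in finite time unless a cap is imposed. The gradient-flow models in [9] are analyzed for symmetric and scale-symmetric appraisals. The coupled appraisal and opinion model in [10] again characterizes balance through a non-vanishing condition. See [11] for a recent survey.

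The closest result is due to Mei, Chen, Friedkin and Dörfler [12], from whom we take the idea of choosing at random among three mechanisms. Their appraisals lie in $\{-1,0,1\}$, and a revision consults a single common neighbor. They prove almost-sure triad-wise balance on arbitrary topologies when reciprocity (which they call symmetry) acts together with at least one other mechanism. Their state space is finite, so it suffices to exhibit one path to balance from each state. Here magnitudes matter, a revision weighs all third parties, and appraisals can become arbitrarily small.

**Contributions.** Our main result is Theorem 3.6. For the asynchronous model with partial steps and at least two active mechanisms, the non-vanishing appraisal condition holds almost surely from almost every initial condition. Finite-time balance and convergence hold with it. There is no restriction on the group size, no symmetry assumption and no added noise. In particular, the two rules of [3] produce balance when mixed in any proportion, and either one does so when accompanied by arbitrarily rare reciprocity. To our knowledge, this is the first convergence theorem for these rules from generic directed initial conditions that assumes nothing about the trajectory. Influence alone does not have this property (Proposition 7.1).

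The absence of traps (Theorem 4.2) is deterministic. For homophily with reciprocity, it rests on a matrix inequality inspired by the theorem of Carlen, Jauslin, Lieb and Loss [13] that integrable solutions of $f\ge f*f$ are nonnegative.

**Organization.** Section 2 fixes notation. Section 3 defines the model and states the main theorem. Section 4 excludes traps, Section 5 treats fragmented equilibria, and Section 6 completes the proof. Section 7 discusses single mechanisms and Section 8 concludes. The Appendix contains an auxiliary lemma.

## 2 Notations and basic concepts

**Notations.** Inequalities between matrices are entrywise, and $|X|_{\max}=\max_{i,j}|X_{ij}|$. A *position* is a pair $\pi=(i,j)$, and $J_\pi$ is the matrix with a single $1$ at $\pi$. The *support* of $X$ is the set of positions of its nonzero entries. We put $d_i=\sum_k|X_{ik}|$ and $W_{ik}=X_{ik}/d_i$, with $W_{ik}=0$ if $d_i=0$.

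**Appraisal matrices and social balance.** The entry $X_{ij}$ of $X\in\mathbb R^{n\times n}$ is agent $i$'s appraisal of agent $j$. We call $X$ *connected* if the undirected graph that joins $i$ and $j$ whenever $X_{ij}\ne0$ or $X_{ji}\neq0$ is connected. A *switching* is a map $X\mapsto SXS$, where $S$ is diagonal with diagonal entries $\pm1$.

As in [3], $X$ is *balanced* if $X_{ij}X_{jk}X_{ki}>0$ for all $i,j,k$, not necessarily distinct. Equivalently, some switching of $X$ is positive. A balanced network is therefore complete and has at most two factions.

Let $\mathcal Q$ be the set of matrices of the following form. The agents are partitioned into $K\ge1$ nonempty *blocks* $C_1,\dots,C_K$ and a possibly empty set $Z$. The entries in $C_a\times C_a$ equal a constant $\alpha_a>0$, and all other entries vanish. An element of $\mathcal Q$ is *fragmented* if it is not positive.

## 3 Asynchronous Model

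Homophily, influence and reciprocity prescribe the *targets*
$$g^{\mathsf H}_{ij}=\sum_kW_{ik}X_{jk},\qquad g^{\mathsf I}_{ij}=\sum_kW_{ik}X_{kj},\qquad g^{\mathsf R}_{ij}=X_{ji}.\tag{1}$$

**Definition 3.1 (Asynchronous model).** Fix a set $\mathcal M\subset\{\mathsf H,\mathsf I,\mathsf R\}$ of active mechanisms and step sizes $\epsilon_{ij}\in(0,1)$, with $\epsilon_{ii}>1/2$. A *revision* is a triple $\omega=(\mu,i,j)$ with $\mu\in\mathcal M$, where $i=j$ is allowed. It acts by
$$T_\omega X=X+\epsilon_{ij}\big(g^\mu_{ij}(X)-X_{ij}\big)J_{(i,j)}.\tag{2}$$
The model is $X(t+1)=T_{\omega_{t+1}}X(t)$, where the $\omega_t$ are independent and identically distributed, and every revision $\omega$ has probability $p_\omega>0$.

We write $p=\min_\omega p_\omega$. A *word* is a finite sequence of revisions, and the *size* of $\omega$ at $X$ is $|T_\omega X-X|_{\max}$. Until Section 7, we assume that $|\mathcal M|\ge2$.

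**Remark 3.2 (Interpretation).** The first two targets are the entries of the two maps in [3]. Partial steps represent memory, as in the variant of the homophily model given there. The condition $\epsilon_{ii}>1/2$ lets an isolated agent recover from a negative self-appraisal. Every element of $\mathcal Q$ is fixed by all revisions.

**Definition 3.3 (Nondegenerate appraisals).** The set $\mathcal S$ consists of the matrices $X$ such that every matrix obtained from $X$ by a word, including the empty word, is connected and has no zero row.

**Proposition 3.4 (Invariant set and finite-time behavior).** *Let $n\ge2$.*

(i) *Each $T_\omega$ commutes with switchings and positive scalings, does not increase $|X|_{\max}$, and maps $\mathcal S$ into itself. At any $X$, either $T_\omega$ is continuous or $T_\omega X=X$.*

(ii) *Lebesgue-almost every matrix belongs to $\mathcal S$.*

(iii) *If $\mathcal M=\{\mathsf H,\mathsf R\}$, every connected matrix with positive diagonal belongs to $\mathcal S$.*

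*Proof.* Statement (i) follows from (1) and (2). A discontinuity requires $\mu\ne\mathsf R$ and $d_i=0$, and then nothing moves.

For (ii), fix all entries except $x=X_{ij}$. On each half-line $\pm x>0$, the new entry is a rational function of $x$. This function is nonconstant for almost every choice of the other entries. Indeed, for $i\ne j$ the target is bounded in $x$, and for $(\mathsf R,i,i)$ the function is the identity. In the remaining case the target is $(x^2+q)/(|x|+s)$, whose rational expression has a pole unless $q=-s^2$. By Fubini's theorem, preimages of null sets under $T_\omega$ are null. Hence, from almost every matrix, no word produces a zero entry.

For (iii), the diagonal stays positive. A revision of $(i,j)$ can disconnect the network only if $X_{ij}$ is the sole nonzero entry across some bipartition. In that case $g^{\mathsf H}_{ij}=W_{ij}X_{jj}$ has the sign of $X_{ij}$, and $g^{\mathsf R}_{ij}=0$. So the entry remains nonzero. ∎

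We call a set of matrices *invariant* if it is closed and is mapped into itself by all revisions and all switchings.

**Lemma 3.5 (Nonnegative appraisals).**

(i) *If $X(0)\ge0$ is connected and has no zero row, then almost surely $X(t)$ becomes positive, stays positive, and converges exponentially to $\alpha\mathbf 1\mathbf 1^\top$ for some $\alpha>0$.*

(ii) *Let $Y\ge0$ be nonzero, and suppose that column $i$ of $Y$ vanishes whenever row $i$ does. Every invariant set containing $Y$ contains an element of $\mathcal Q$ whose support includes that of $Y$.*

*Proof.* Entries stay nonnegative and positive entries stay positive, so the support is eventually constant. Almost surely it then contains the support of every active target.

This final support is symmetric. That is clear under $\mathsf R$. Under $\mathsf H$, the diagonal is positive and $g^{\mathsf H}_{ij}\ge W_{ii}X_{ji}$. A symmetric support that is closed under $\mathsf H$ or $\mathsf I$ is transitive. By connectivity, $X(t)$ becomes positive.

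From then on, a revision replaces an entry by a convex combination of itself and the entries that it reads. The position $(i,j)$ reads all $(j,k)$ under $\mathsf H$, all $(k,j)$ under $\mathsf I$, and $(j,i)$ under $\mathsf R$. The smallest entry does not decrease and the largest does not increase, so the weights are bounded below.

The reading relation is strongly connected under $\mathsf H$, and also under $\mathsf I$ and $\mathsf R$ together. A word that lists all revisions sufficiently many times therefore contracts $\max X_{ij}-\min X_{ij}$ by a fixed factor. This word occurs with positive frequency, which proves (i). For (ii), apply (i) to each nonzero connected component. ∎

**Theorem 3.6 (Convergence and social balance).** *Consider Definition 3.1 with $n\ge2$ and at least two active mechanisms. For every $X(0)\in\mathcal S$, the following hold almost surely:*

(a) $\liminf_{t\to\infty}\min_{i,j}|X_{ij}(t)|>0$;

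(b) *there is a finite $t_0$ such that $X(t)$ is balanced, with the same factions, for all $t\ge t_0$;*

(c) *$X(t)$ converges exponentially to $\alpha\sigma\sigma^\top$ for some random $\alpha>0$ and $\sigma\in\{-1,1\}^n$.*

*In particular, this holds for Lebesgue-almost every $X(0)$. If $\mathcal M=\{\mathsf H,\mathsf R\}$, it holds for every connected $X(0)$ with positive diagonal.*

By Lemma 3.5, it suffices to prove that $X(t)$ is almost surely balanced at some time. We do so in Section 6.

## 4 Absence of Traps

**Lemma 4.1 (Matrices that dominate their squares).** *Let $X$ be real and symmetric. Suppose that its largest eigenvalue $\lambda$ is positive and simple, with a positive eigenvector $u$. If $X^2\le DX$ for a diagonal matrix $D$ with positive diagonal, then $X\ge0$.*

*Proof.* Replace $X$ by $\lambda^{-1}\operatorname{diag}(u)^{-1}X\operatorname{diag}(u)$ and $D$ by $D/\lambda$. Then $X\mathbf 1=\mathbf 1$, and $U=DX-X^2\ge0$ has row sums $D_{ii}-1$. In particular, $D_{ii}\ge1$.

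If $Xv=-\zeta v$ with $\zeta>0$ and $v\neq0$, then $Uv=-(\zeta D+\zeta^2I)v$. At a coordinate where $|v_i|$ is largest, this gives $\zeta D_{ii}+\zeta^2\le D_{ii}-1$, so $\zeta<1$. Thus all eigenvalues other than $1$ lie in $(-1,1)$, and the powers of $X$ converge to a positive matrix. Fix $L\ge2$ with $X^L>0$.

Let $m_\ell$ be the smallest entry of $X^\ell$. For $\ell\ge1$ we have $DX^\ell=UX^{\ell-1}+X^{\ell+1}$. Hence, for some $i$,
$$m_\ell\ge(1-D_{ii}^{-1})\,m_{\ell-1}+D_{ii}^{-1}m_{\ell+1}.$$
Suppose that $\min_{0\le\ell\le L}m_\ell<0$. The last index attaining this minimum lies strictly between $0$ and $L$, and it violates the inequality. So $m_1\ge0$. ∎

**Theorem 4.2 (No traps).** *Every invariant set $\mathcal K$ that contains a nonzero matrix meets $\mathcal Q$.*

*Proof.* After intersecting with a ball for $|\cdot|_{\max}$, we may assume that $\mathcal K$ is compact. We make two preliminary observations.

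*Positive self-appraisal.* If $\mathsf R$ is active, repeating $(\mathsf R,i,j)$ and passing to the limit copies $X_{ji}$ into position $(i,j)$. So $\mathcal K$ contains a nonzero symmetric matrix, for which $g^{\mathsf I}=g^{\mathsf H}$. Whether or not $\mathsf R$ is active, we thus find a matrix in $\mathcal K$ with a nonzero row $i$ and an active diagonal target equal to $\sum_kX_{ik}^2/d_i\ge d_i/n$.

If the row has a nonzero off-diagonal entry, repeating this revision makes $X_{ii}$ positive. Otherwise one revision suffices, because $\epsilon_{ii}>1/2$. Hence $\mathcal K$ contains a matrix with a positive diagonal entry, and a symmetric one if $\mathsf R$ is active.

*Sinks.* Call a nonempty set $A$ a *sink* of $Y$ if the rows in $A$ are nonzero, vanish outside the columns in $A$, and $Y_{AA}$ has a nonnegative switching. For a nonzero column $j$, let $A_j$ be the set of rows where $|Y_{ij}|$ is maximal.

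If $g^{\mathsf I}_{ij}(Y)=Y_{ij}$ for all $i\in A_j$, then $A_j$ is a sink. Indeed, the equality $\sum_kW_{ik}Y_{kj}=Y_{ij}$ forces every $k$ with $Y_{ik}\ne0$ to lie in $A_j$, with $\operatorname{sign}Y_{ik}=\operatorname{sign}(Y_{ij}Y_{kj})$. This is the maximum principle familiar from signed consensus [14]. Since $|g^{\mathsf I}_{ij}|\le|Y_{ij}|$ on $A_j$, the equality holds whenever $(\mathsf I,i,j)$ does not reduce $|Y_{ij}|$.

*Case 1: $\mathsf I\in\mathcal M$.* Take $X\in\mathcal K$ with, say, $X_{11}>0$. Minimize $\sum|Y_{ij}|$ over the matrices $Y\in\mathcal K$ with the same first column as $X$. If another column $j$ of the minimizer is nonzero, then $A_j$ is a sink. Otherwise $\{1\}$ is a sink.

Now choose a matrix in $\mathcal K$ with a sink $A$ of the largest possible cardinality. Revisions in $A\times A$ depend only on entries in $A\times A$. By switching and Lemma 3.5, we may assume that this submatrix consists of positive constant blocks $C_a$. Minimize $\sum|Y_{ij}|$ over $\mathcal K$ while keeping the rows in $A$ fixed. A nonzero column $j\notin A$ would give a sink $A_j$ disjoint from $A$, and hence the larger sink $A\cup A_j$. So all columns outside $A$ vanish.

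Suppose that a row $v\notin A$ is nonzero. Switch whole blocks so that $\sum_{k\in C_a}Y_{vk}\ge0$ for every $a$. The row then has a positive entry, and
$$g^{\mathsf I}_{vi}=\frac{\alpha_a}{d_v}\sum_{k\in C_a}Y_{vk}\ge0\qquad(i\in C_a).$$
Repeatedly revise the negative entries of the row by influence. They increase, so the sums remain nonnegative. In the limit the row is nonnegative and nonzero, and $A\cup\{v\}$ is a sink. This contradicts maximality. Hence $Y\in\mathcal Q$.

*Case 2: $\mathcal M=\{\mathsf H,\mathsf R\}$.* Let $\mathcal K_s$ be the set of symmetric matrices in $\mathcal K$. It is preserved by the *mutual revision* of $(i,j)$, which applies $(\mathsf H,i,j)$ and copies the result into $(j,i)$.

Let $\lambda>0$ be the maximum of $u^\top Xu$ over $X\in\mathcal K_s$ and Euclidean unit vectors $u$. Choose a maximizing pair for which the support $C$ of $u$ is as small as possible, and switch so that $u\ge0$. Then $\lambda$ is the largest eigenvalue of $X_{CC}$. It is simple, since a larger eigenspace would contain a vector of smaller support.

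We claim that $X_{iv}=0$ for $i\in C$ and $v\notin C$. Every $Y\in\mathcal K_s$ with $Y_{CC}=X_{CC}$ is also a maximizer, so $Yu=\lambda u$. Let $k\in C$ and $w\notin C$. At such a $Y$, a mutual revision of $(k,w)$ or $(w,k)$ that changes the entry by $\delta$ changes $(Yu)_w$ by $\delta u_k$. Hence $\delta=0$. In particular, $(Y^2)_{kw}=d_k(Y)Y_{kw}$ for all such $Y,k,w$.

Suppose that $X_{iv}\ne0$. For $w\notin C$, a mutual revision of $(w,v)$ by an amount $\delta$ preserves $X_{CC}$ and row $i$. It changes $(X^2)_{iw}$ by $X_{iv}\delta$, so again $\delta=0$. Thus $g^{\mathsf I}_{jv}=g^{\mathsf H}_{jv}=X_{jv}$ for all $j$, and $A_v$ is a sink.

By symmetry, $A_v$ is a union of components. Each of its members is $v$ or a neighbor of $v$, so it is the component of $v$, and it contains $i$. After a switching, this component is nonnegative and irreducible. The restriction of $u$ to it is a nonzero eigenvector for its largest eigenvalue. The Perron–Frobenius theorem gives $u_v\ne0$, a contradiction. This proves the claim.

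For $i,j\in C$, a mutual revision cannot increase $u^\top Xu$, so $g^{\mathsf H}_{ij}\le X_{ij}$. By the claim, this says that $X_{CC}^2\le DX_{CC}$ with $D=\operatorname{diag}(d_i)_{i\in C}$. The rows of $X_{CC}$ are nonzero because $Xu=\lambda u$. Lemma 4.1 now gives $X_{CC}\ge0$.

If $C$ contains all agents, apply Lemma 3.5(ii). Otherwise, the matrices $X'$ with $\operatorname{diag}(X_{CC},X')\in\mathcal K$ form an invariant set of smaller dimension. By induction, this set is $\{0\}$ or meets $\mathcal Q$. Lemma 3.5(ii) again finishes the proof. ∎

**Remark 4.3 (Role of self-appraisals).** The $3\times3$ matrix with diagonal entries $1$ and off-diagonal entries $-1/3$ is fixed by every off-diagonal revision. So jammed states do exist when self-appraisals are frozen. After switching one agent, this matrix also shows that simplicity cannot be dropped from Lemma 4.1.

## 5 Escape from Fragmented Equilibria

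Theorem 4.2 leaves open the possibility that the process approaches a fragmented equilibrium. Throughout this section, fix a fragmented $X^*\in\mathcal Q$, with blocks $C_a$ of size $m_a$, intensities $\alpha_a$, and remaining set $Z$. Let $B=\bigcup_aC_a$ and $N_\eta=\{X:|X-X^*|_{\max}\le\eta\}$, where $\eta$ is always sufficiently small. Constants in $O(\cdot)$ depend only on $X^*$ and the model, unless a subscript indicates otherwise.

For $a\ne b$, define
$$\mathcal P_{ab}=(C_a\times C_b)\cup(C_b\times C_a),\qquad \mathcal P=\bigcup_{a\ne b}\mathcal P_{ab},\qquad \mathcal Z=(B\times Z)\cup(Z\times B).$$
Positions outside $\mathcal P\cup\mathcal Z$ are *internal*. We use the following quantities, with empty maxima equal to zero:

- $e(X)$ and $y(X)$ are the largest values of $|X_{ij}|$ on $\mathcal P$ and on $\mathcal Z$, and $c=\max(e,y)$;
- $z(X)$ is the largest internal entry of $|X-X^*|$;
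- $r(X)$ is the largest size of a revision in $\mathcal P$;
- $\psi=\max(r,y,e^2)$.

Connectivity gives $c>0$ and $\psi>0$ on $\mathcal S$. We need $\psi$ because, when $m_a\alpha_a=m_b\alpha_b$, some perturbations in $\mathcal P_{ab}$ are fixed to first order by all revisions.

### 5.1 Local estimates

Let $X,Y\in N_\eta$. A target in $C_a\times C_a$ differs by $O(c)$ from a convex combination of entries of that block. A target in $Z\times Z$ has modulus at most $\max(z,y)$. Hence
$$z(T_\omega X)\le z(X)+O(c(X)).\tag{3}$$

For $i\in C_a$ and $j\in C_b$ with $a\ne b$, the linearizations of the targets at $X^*$, evaluated at $V\in\mathbb R^{\mathcal P}$, are
$$\mathsf H:\ \frac{\alpha_a\sum_{k\in C_a}V_{jk}+\alpha_b\sum_{k\in C_b}V_{ik}}{m_a\alpha_a},\qquad
\mathsf I:\ \frac{\alpha_a\sum_{k\in C_a}V_{kj}+\alpha_b\sum_{k\in C_b}V_{ik}}{m_a\alpha_a},\qquad \mathsf R:\ V_{ji}.$$
Let $A_\omega$ be the linear map of $\mathbb R^{\mathcal P}$ given by (2) with these targets. It is the identity if the position of $\omega$ is outside $\mathcal P$. Each $A_\omega$ is nonnegative and invertible. Put $\bar r(V)=\max_\omega|A_\omega V-V|_{\max}$.

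For targets $\mathsf H$ and $\mathsf I$ in $\mathcal P$, the numerator is quadratic and vanishes at $X^*$, while the denominator is Lipschitz and bounded below. Therefore
$$(T_\omega X-T_\omega Y)_{\mathcal P}=A_\omega(X-Y)_{\mathcal P}+O(\eta\|X-Y\|),\tag{4}$$
where $\|\cdot\|$ is the maximum modulus over the positions outside $Z\times Z$. Taking for $Y$ the internal part of $X$ gives
$$(T_\omega X)_{\mathcal P}=A_\omega X_{\mathcal P}+O(\eta c).\tag{5}$$
In particular, $\psi=O(c)$. Also $c\le\sqrt\psi$, by definition.

For $v\in Z$ and $i\in C_a$, we have $d_v=O(\eta)$ and
$$d_v\,g^{\mu}_{vi}=\alpha_a\sum_{k\in C_a}X_{vk}+O(\eta y)\qquad(\mu=\mathsf H,\mathsf I),\tag{6}$$
$$g^{\mathsf H}_{iv}=\frac1{m_a}\sum_{k\in C_a}X_{vk}+O(\eta y),\qquad g^{\mathsf I}_{iv}=\frac1{m_a}\sum_{k\in C_a}X_{kv}+O(\eta y).\tag{7}$$
Thus only a revision in $Z\times B$ can have size larger than $O(\eta)$, or more than double $y$. Along a word of bounded length on which $y$ remains $O(\eta)$, all states remain in $N_{O(\eta)}$.

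Finally, there is a constant $\beta\in(0,1)$ such that
$$y(T_\omega X)\ge\beta\,y(X).\tag{8}$$
To see this, let $x$ be the revised entry in $\mathcal Z$, and fix a small constant $\theta>0$. If another entry in $\mathcal Z$ has modulus at least $\theta|x|$, that entry gives (8). Otherwise, (1), (6) and (7) show that the target has the sign of $x$ or is $O((\theta+\eta)|x|)$. Since all step sizes are less than $1$, a fixed fraction of $x$ survives.

### 5.2 Growth of weak links

**Lemma 5.1 (Linearized dynamics).** *Write $A(t)=A_{\omega_t}\cdots A_{\omega_1}$.*

(i) *There is $\gamma>0$ such that, for every $\pi\in\mathcal P$, almost surely $\bar r(A(t)J_\pi)\ge\exp(3\gamma t)$ for all large $t$.*

(ii) *No nonzero $V\ge0$ satisfies $A_\omega V\le V$ for all $\omega$.*

(iii) *If $\bar r(V)>0$, then $\mathbb E\log|A(t)V|_{\max}\to\infty$.*

*Proof.* Let $\pi\in\mathcal P_{ab}$. The relation "reads with a positive coefficient" is strongly connected on $\mathcal P_{ab}$ under $\mathsf H$, and also under $\mathsf I$ and $\mathsf R$ together. So $A(t)J_\pi$ eventually becomes positive on $\mathcal P_{ab}$.

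The coefficients of a target sum to $1$ under $\mathsf R$ and to more than $1$ under $\mathsf H$ or $\mathsf I$. Hence the minimum on $\mathcal P_{ab}$ never decreases. A word that revises each position by $\mathsf H$ or $\mathsf I$ multiplies it by at least a fixed factor greater than $1$. Such words occur with positive frequency. Revising a minimal entry shows that $\bar r$ is at least a constant times the minimum. This proves (i), and (ii) follows by monotonicity.

For (iii), we use a theorem of Furstenberg and Kifer [15]. For independent, identically distributed invertible matrices taking finitely many values, every nonzero $V$ has a deterministic almost-sure growth rate $\lim t^{-1}\log|A(t)V|_{\max}$. Moreover, the vectors of nonpositive rate, together with $0$, form a subspace invariant under all the matrices.

If this subspace contained a $V$ with $A_\omega V\ne V$, it would contain $A_\omega V-V$, which is a nonzero multiple of some $J_\pi$. This contradicts (i). So $V$ has positive rate, and bounded convergence gives (iii). ∎

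The next lemma provides a second-order disturbance when the linearized dynamics are at rest.

**Lemma 5.2 (Links between blocks).** *There is $\kappa_0\in(0,1)$ such that, from every $X\in N_\eta$, a word of at most two revisions inside blocks leads to a state with $r\ge\kappa_0\,e(X)^2$.*

*Proof.* Otherwise there is a sequence $X\to X^*$, with $e_0=e(X)>0$, such that $r=o(e_0^2)$ after every such word. Along a subsequence, $|X_{ij}|=e_0$ for fixed $i\in C_a$ and $j\in C_b$. Then $|W_{ij}|$ is of order $e_0$.

Let $k\in C_b$. Changing $X_{kj}$ by $\delta$ changes $g^{\mathsf H}_{ik}$ by $W_{ij}\delta$. Changing $X_{jk}$ by $\delta$ changes $g^{\mathsf I}_{ik}$ by $W_{ij}\delta$. Neither change affects $X_{ik}$. Consequently, at $X$ and after any one revision inside a block:

- if $\mathsf H$ is active, every revision of $(k,j)$ has size $o(e_0)$;
- if $\mathsf I$ is active, every revision of $(j,k)$ has size $o(e_0)$.

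Put $\theta_k=\sum_{l\notin C_b}|W_{kl}|$. We claim that, at $X$,
$$X_{kj}=\sum_{l\in C_b}W_{kl}X_{lj}+o(\theta_k)+o(e_0)\qquad(k\in C_b).\tag{9}$$
If $\mathsf H$ and $\mathsf I$ are active, use the revision $(\mathsf I,k,j)$. If $\mathsf H$ and $\mathsf R$ are active, the revisions $(\mathsf R,l,j)$ give $X_{jl}=X_{lj}+o(e_0)$ for $l\in C_b$, and we use $(\mathsf H,k,j)$. If $\mathsf I$ and $\mathsf R$ are active, then $X_{jk}=X_{kj}+o(e_0)$ both before and after $(\mathsf I,k,j)$. So this revision has size $o(e_0)$ for $k\ne j$, and the second item covers $k=j$. This proves (9).

Let $M=\max_{k\in C_b}X_{kj}$, which tends to $\alpha_b$. Then (9) becomes
$$M-X_{kj}=\sum_{l\in C_b}W_{kl}(M-X_{lj})+(M+o(1))\,\theta_k+o(e_0).$$
Here $W_{kl}\to1/m_b$. Taking a maximizing $k$ shows that $M-X_{lj}=o(e_0)$ for all $l\in C_b$. It follows that every $\theta_k$ is $o(e_0)$, and so $X_{ji}=o(e_0)$.

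Now recall that $r(X)=o(e_0^2)$. If $\mathsf R$ is active, this gives $X_{ij}=o(e_0)$. If $\mathsf H$ is active, it gives the same conclusion, because $d_ig^{\mathsf H}_{ij}=d_jg^{\mathsf H}_{ji}$. Both contradict $|X_{ij}|=e_0$. ∎

**Lemma 5.3 (Links to agents in $Z$).** *Suppose that $Z\ne\emptyset$, and let $\Gamma\ge2$. There is $\eta>0$ such that every $X\in\mathcal S\cap N_\eta$ admits a word of length at most four whose last revision, and no earlier one, multiplies $y$ by more than $\Gamma$.*

*Proof.* Otherwise there is a sequence $X\to X^*$ in $\mathcal S$, with $y_0=y(X)>0$, such that no step of any word of length at most four has this effect. All states reached by these words tend to $X^*$ and have $y=O(y_0)$.

After at most three revisions, each active target in $Z\times B$ must therefore be $O(y_0)$. By (6), these states satisfy
$$\sum_{k\in C_a}X_{vk}=o(y_0)\qquad(v\in Z,\ 1\le a\le K).\tag{10}$$
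A revision of $(v,i)$ changes one of these sums by its size. Hence, after at most two revisions,
$$g^\mu_{vi}=X_{vi}+o(y_0)\qquad(v\in Z,\ i\in B,\ \mu\in\mathcal M).\tag{11}$$

Suppose that $\mathsf R$ is active. Then $X_{iv}=X_{vi}+o(y_0)$ both before and after any revision of $(i,v)$ at $X$. Such a revision thus has size $o(y_0)$. By (7) and (10), its target under $\mathsf H$ or $\mathsf I$ is $o(y_0)$. So all entries in $\mathcal Z$ are $o(y_0)$, a contradiction.

It remains to treat $\mathcal M=\{\mathsf H,\mathsf I\}$. Fix $i\in B$ and $v\in Z$. Either at $X$ or after $(\mathsf H,v,v)$, we have $|W_{vv}|\ge1/(8n)$. Indeed, if $|X_{vv}|<d_v/(4n)$, this revision raises $X_{vv}$ to at least $d_v/(4n)$ and at most doubles $d_v$.

From that state, apply $(\mathsf H,i,v)$. By (7) and (10), it changes $X_{iv}$ by $-\epsilon_{iv}X_{iv}+o(y_0)$. It changes $g^{\mathsf H}_{vi}$ by $W_{vv}$ times this amount, and it leaves $X_{vi}$ unchanged. So (11) gives $X_{iv}=o(y_0)$.

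Consequently $y_0$ is attained in a row $v\in Z$. Let $x=(X_{vk})_{k\in B}$, so that $\max_k|x_k|=y_0\le d_v$. Equation (11) for $\mathsf H$ now reads
$$X_{BB}\,x=d_v\big(x+o(y_0)\big).\tag{12}$$
For $i,k\in B$, the revision $(\mathsf I,i,k)$ changes $g^{\mathsf H}_{vi}$ by $\epsilon_{ik}(g^{\mathsf I}_{ik}-X_{ik})x_k/d_v$. By (11), this change is $o(y_0)$. Summing over $k$ and using $g^{\mathsf I}_{BB}=W_{BB}X_{BB}+O(y_0^2)$, we get
$$W_{BB}X_{BB}\,x=X_{BB}\,x+o(d_vy_0).$$
With (12), this gives $W_{BB}x=x+o(y_0)$. But $W_{BB}$ tends to the matrix that averages over each block, so (10) gives $W_{BB}x=o(y_0)$. Hence $x=o(y_0)$, a contradiction. ∎

**Lemma 5.4 (Growth with fixed probability).** *Let $p_0=p^4/4$. For every sufficiently large $L$ there is $\eta>0$ such that, for $X(0)\in\mathcal S\cap N_\eta$,*
$$\mathbb P\Big(\max_{1\le t\le L}\psi(X(t))\ge\exp(\gamma L)\,\psi(X(0))\Big)\ge p_0.$$
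*Here $\gamma$ is from Lemma 5.1, and $\gamma=1$ if $\mathcal P$ is empty.*

*Proof.* Put $\psi_0=\psi(X(0))$. If $y(X(0))=\psi_0$, use (8) and Lemma 5.3 with $\Gamma=\beta^{-3}\exp(\gamma L)$.

Otherwise, Lemma 5.2 or the empty word leads in at most two steps to a state $X'$ with $r(X')\ge\kappa_0\psi_0$. One more revision gives $X''=X'\pm r(X')J_\pi$ for some $\pi\in\mathcal P$. By Lemma 5.1(i), for large $L$, a random word $w$ of length $L-3$ satisfies
$$\bar r(A_wJ_\pi)\ge\exp(2\gamma L)$$
with probability at least $1/2$, where $A_w$ is the corresponding product. Apply such a word to both $X'$ and $X''$.

Suppose that $\psi<\exp(\gamma L)\psi_0$ along both paths. Then both stay in $N_{O_L(\eta)}$, and their difference on $\mathcal Z$ is $O_L(\psi_0)$. Targets in $B\times B$ are Lipschitz functions of the entries outside $Z\times Z$. So, by induction, the difference on $B\times B$ is also $O_L(\psi_0)$.

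By (4), the final difference on $\mathcal P$ is $\pm r(X')A_wJ_\pi+O_L(\eta\psi_0)$. Applying (4) once more, the two final values of $r$ have sum at least
$$\big(\kappa_0\exp(2\gamma L)-O_L(\eta)\big)\psi_0>2\exp(\gamma L)\psi_0,$$
for large $L$ and then small $\eta$. This is a contradiction.

Hence, for each such $w$, at least one of the two paths succeeds. One of the two prefixes, each of length at most three, is therefore followed by success with probability at least $1/4$. ∎

From now on, fix $L$ as in Lemma 5.4 with $\exp(\gamma L/2)\ge4L/p_0$.

### 5.3 Leaving the neighborhood

**Lemma 5.5 (Almost-sure exit).** *For all sufficiently small $\eta$, a trajectory starting in $\mathcal S\cap N_\eta$ almost surely leaves $N_\eta$.*

*Proof.* Suppose first that $Z\ne\emptyset$. Choose $\Gamma\ge2$ with $p^4\log\Gamma>4|\log\beta|$, and divide time into windows of four steps. While the process stays in $N_\eta$, (8) bounds the loss of $\log y$ in each step by $|\log\beta|$. By Lemma 5.3, each window contains a gain of at least $\log\Gamma$ with conditional probability at least $p^4$. On the event of never leaving, the law of large numbers for bounded martingale differences gives $\log y\to\infty$. So this event is null.

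Now suppose that $Z=\emptyset$. Put $q=\psi/e=\max(r/e,e)$. Choose $\kappa\in(0,1/2)$ with $(1+\kappa)^L\le2$ and $6L\kappa/p_0\le1$. We alternate two kinds of phases, and stop when a phase ends outside $N_\eta$.

A *slow phase*, possibly empty, lasts until $q>\kappa$ or the process leaves $N_\eta$. Each of its steps changes $e$ by at most $qe$, and so changes $\log e$ by at most $2q$. In $L$ of its steps, $e$ at most doubles. By Lemma 5.4, Lemma A.1 applies to $q$. It shows that the expected sum of $q$ over the phase is at most $3L\kappa/p_0$.

Thus the expected total variation of $\log e$ during the phase is at most $1$. The phase also ends almost surely. Otherwise $q$ would be summable and $\log e$ would converge, contradicting $q\ge e$.

A *fast phase* starts at a state in $N_\eta$ with $q>\kappa$. For small $\eta$, (5) shows that $V=X_{\mathcal P}/e$ lies in the compact set
$$\{V:|V|_{\max}=1,\ \bar r(V)\ge\kappa/2\}.$$
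By Lemma 5.1(iii), continuity and compactness, there are uniformly bounded times $t(V)$ with $\mathbb E\log|A(t(V))V|_{\max}\ge3$. The phase lasts $t(V)$ steps. By (5) and the invertibility of the $A_\omega$, it increases $\log e$ by at least $2$ in expectation, provided $\eta$ is small.

Each fast phase and the following slow phase therefore increase $\log e$ by at least $1$ in conditional expectation. Since $\log e$ is bounded above, the expected number of fast phases is finite. Hence the process leaves $N_\eta$ almost surely. ∎

We must still show that the exit is caused by the weak links, rather than by a drift of the intensities $\alpha_a$.

**Proposition 5.6 (Escape through weak links).** *For every sufficiently small $\eta$ there is $\rho>0$ with the following property. If $X(0)\in\mathcal S\cap N_\rho$, then with probability at least $3/4$ there is a time $t$ with $X(t)\in N_\eta$ and $c(X(t+1))\ge\rho$.*

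*Proof.* For $\rho_1>0$, let $\tau$ be the first time at which $X(t)\notin N_\eta$ or $\psi(X(t))>\rho_1$. It is finite almost surely by Lemma 5.5. Lemmas 5.4 and A.1, applied to $\sqrt\psi$, give
$$\mathbb E\sum_{t<\tau}c(X(t))\le\mathbb E\sum_{t<\tau}\sqrt{\psi(X(t))}\le3L\sqrt{\rho_1}/p_0.$$
By (3) and Markov's inequality, we can choose $\rho_1$ so that $z(X(\tau))\le z(X(0))+\eta/2$ with probability at least $3/4$.

Take $\rho\le\eta/2$ small enough that $\tau\ge1$. On the event above, either $c(X(\tau))>\eta$, or $X(\tau)\in N_\eta$ and $\psi(X(\tau))>\rho_1$. Since $\psi=O(c)$, both alternatives give $c(X(\tau))\ge\rho$ after decreasing $\rho$ if necessary. Take $t=\tau-1$. ∎

## 6 Convergence to Social Balance

*Proof of Theorem 3.6.* For $X\in\mathcal S$, let $h(X)$ be the probability that the process started at $X$ is never balanced. The function $h$ is unchanged by scaling and switching, and $h=\sum_\omega p_\omega\,h\circ T_\omega$. Suppose that $h$ is not identically zero. By Lévy's zero–one law, $h(X(t))$ converges to the indicator of never being balanced. Hence $\sup h=1$.

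Let $\Omega$ be the set of limits of sequences $X_k\in\mathcal S$ with $h(X_k)\to1$. It is closed, and by scaling it contains a nonzero matrix. It is invariant by Proposition 3.4(i) and the inequality
$$1-h(T_\omega X)\le\big(1-h(X)\big)/p.\tag{13}$$
By Theorem 4.2, $\Omega$ meets $\mathcal Q$. Choose $X^*\in\Omega\cap\mathcal Q$ with the largest number of nonzero entries. It is fragmented, because $h$ vanishes near positive matrices. Lemma 3.5(ii) gives the following property.

(★) *If $Y\in\Omega$ is nonnegative and its zero rows have zero columns, then its support does not strictly contain that of $X^*$.*

Take $X_k\to X^*$ with $h(X_k)\to1$. Fix a small $\eta$, and let $\rho$ be as in Proposition 5.6. For the process started at $X_k$, the sequence $1-h(X(t))$ is a nonnegative martingale. With probability at least $3/4$, it never exceeds $4(1-h(X_k))$.

Combining this with Proposition 5.6 and passing to a subsequence, we obtain a revision $\omega$ and matrices $Y_k\in\mathcal S\cap N_\eta$ such that
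$$h(Y_k)\to1,\qquad Y_k\to Y\in\Omega,\qquad c(T_\omega Y_k)\ge\rho.$$
At least one of the following two cases occurs for a sequence of values $\eta\to0$.

*Case 1: $y(Y)>0$, or $y(T_\omega Y_k)\ge\rho$ for infinitely many $k$.* Fix a large constant $\Gamma$, independent of $\eta$. If $y(Y)>0$, apply to $Y_k$ the word from Lemma 5.3. Otherwise apply $\omega$. Along a subsequence, the last revision multiplies $y$ by more than $\Gamma$.

The revised entry $x$ therefore lies at a position $(v,i)\in Z\times C_a$, for some $a$. Its modulus exceeds $\Gamma$ times that of every other entry in $\mathcal Z$. It is also bounded below independently of $k$, by (8) or by $\rho$. All other entries are within $O(\eta)$ of those of $X^*$.

Now revise this entry repeatedly by $\mathsf H$ or $\mathsf I$. By (1),
$$d_v\,g_{vi}=\big(\alpha_a+O(\eta)+O(1/\Gamma)\big)x,\qquad d_v\le|x|+O(\eta).$$
So $g_{vi}/x\ge2$ as long as $|x|\le\alpha_a/8$. After a number of revisions bounded independently of $k$, we have $|x|\ge\alpha_a/8$. By (13), the values of $h$ at the resulting states still tend to $1$.

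All these states are uniformly bounded. Letting $k\to\infty$ and then $\eta\to0$ along subsequences, we get $X^*+xJ_{(v,i)}\in\Omega$ with $x\ne0$. Switching $v$ if necessary makes $x$ positive. This contradicts (★).

*Case 2: $y(Y)=0$ and $e(T_\omega Y_k)\ge\rho$ for all large $k$.* By (5), $e(Y)>0$. By Lemma 5.2, $\Omega$ contains a matrix $X\in N_{O(\eta)}$ at which some revision in some $\mathcal P_{ab}$ has positive size.

Starting at $X$, cycle through the revisions in $\mathcal P_{ab}$ and perform only those that increase an entry. Call this the *ascent*, and define the *descent* in the same way. Both stay in $\Omega$.

Fix a small $\theta>0$, independent of $\eta$, and suppose that both stay in $N_\theta$. They then converge to limits $X^+\ge X\ge X^-$. By continuity, every revision $\omega'$ in $\mathcal P_{ab}$ satisfies
$$T_{\omega'}X^+\le X^+,\qquad T_{\omega'}X^-\ge X^-.$$
The difference $V=X^+-X^-$ is nonnegative and supported in $\mathcal P_{ab}$. It is nonzero, since $X$ is not fixed by all these revisions. By (4),
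$$A_{\omega'}V\le V+O(\theta|V|_{\max})$$
for revisions in $\mathcal P_{ab}$, while all other revisions fix $V$. For small $\theta$, this is impossible by Lemma 5.1(ii) and compactness.

So the ascent or the descent leaves $N_\theta$. In the latter case, switch $C_b$. We obtain an element of $\Omega$ whose entries in $\mathcal P_{ab}$ are at least $-O(\eta)$, with one of them larger than $\theta$. Its other entries are within $O(\eta)$ of those of $X^*$. These matrices are uniformly bounded, and a limit as $\eta\to0$ contradicts (★).

Thus $h\equiv0$. Balance is reached almost surely, and Lemma 3.5(i), applied after a switching, gives (a), (b) and (c). The last assertions of the theorem follow from Proposition 3.4. ∎

## 7 Further discussion

Reciprocity alone preserves the signs of a sign-symmetric matrix, so it does not produce balance. Influence alone can also fail, even in the smallest group.

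**Proposition 7.1 (Influence alone).** *Let $n=2$ and $\mathcal M=\{\mathsf I\}$, and write $p_{ij}$ for the probability of $(\mathsf I,i,j)$. If $\epsilon_{12}p_{12}>3p_{11}$, there is a nonempty open set of initial conditions from which, with probability at least $1/2$, the network is never balanced.*

*Proof.* Consider
$$X=\begin{pmatrix}a_1&-b_1\\a_2&-b_2\end{pmatrix},\qquad x=\frac{b_1}{a_1},\quad u=\frac{a_2}{a_1}-1,\quad v=\frac{b_2}{b_1}-1,$$
with $a_i,b_i>0$. Such a matrix is not balanced. While $|u|,|v|\le1/2$ and $x$ is small, the targets in the two columns are $a_1(1+O(x))$ and $-b_1(1+O(x))$, so the signs persist. In the first row,
$$g^{\mathsf I}_{11}=a_1\Big(1-\frac{x(2+u)}{1+x}\Big),\qquad g^{\mathsf I}_{12}=-b_1\Big(1-\frac{x(2+v)}{1+x}\Big).$$
Hence revising $(1,1)$ decreases $1/x$ by at most $3$, and revising $(1,2)$ increases it by at least $\epsilon_{12}$. The other revisions do not change $x$.

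Start with $|u|,|v|<1/4$ and a small value $x=x_0$. The random walk with increments $-3$, $\epsilon_{12}$ and $0$ just described has positive drift. So there is $\nu>0$ such that, with probability at least $3/4$,
$$x(t)\le\bar x_t:=\big(1/(2x_0)+\nu t\big)^{-1}$$
until $|u|$ or $|v|$ exceeds $1/2$.

Each step increases $|u|$ by at most $O(x)$, and revising $(2,1)$ replaces $u$ by $(1-\epsilon_{21})u+O(x)$. On the event above, and up to the same time,
$$|u(t)|\le|u(0)|+O(\Xi_t),\qquad \Xi_t=\sum_{s<t}\bar x_s(1-\epsilon_{21})^{N(s,t)},$$
where $N(s,t)$ counts the revisions of $(2,1)$ between times $s+1$ and $t$.

The $L^2$ norm of the last factor decays geometrically in $t-s$. Minkowski's and Young's inequalities give $\sum_t\mathbb E\,\Xi_t^2=O(\sum_s\bar x_s^2)=O(x_0)$. The same argument applies to $v$. For small $x_0$, with probability at least $1/2$, neither $|u|$ nor $|v|$ ever exceeds $1/2$, and the signs never change. ∎

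By Theorem 3.6, any positive frequency of homophily or of reciprocity removes this failure for almost every initial condition.

## 8 Conclusion

Under asynchronous partial updates, any two of homophily, influence and reciprocity almost surely bring a generic directed network to complete social balance, with convergent and non-vanishing appraisals. The condition assumed in [3] thus becomes a conclusion for these models, at every group size.

The theorem does not cover homophily acting alone, full steps $\epsilon_{ij}=1$, or the synchronous models. It gives no bound on the time to balance, and, as in [3], any agent may come to appraise any other. The first open question is whether Theorem 4.2 holds for homophily alone. Our argument would then lead to the inequality $XX^\top\le DX$ for a nonsymmetric matrix, to which Lemma 4.1 does not apply.

## Appendix: An auxiliary lemma

**Lemma A.1.** *Let $\xi_t\ge0$ be an adapted process and $\tau$ a stopping time, with $\xi_t\le\rho$ for $t<\tau$. Suppose that, on $\{t<\tau\}$, the following event has conditional probability at least $p_0$: either $\tau\le t+L$, or $\xi_s\ge(2L/p_0)\xi_t$ for some $s\in(t,t+L]$. Then*
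$$\mathbb E\sum_{t<\tau}\xi_t\le3L\rho/p_0.$$

*Proof.* Put $a_t=\mathbb E[\xi_t\mathbf 1_{\{t<\tau\}}]$, so that $a_t\le\rho$. The hypothesis gives
$$2La_t\le\sum_{s=t+1}^{t+L}a_s+\frac{2L\rho}{p_0}\,\mathbb P(t<\tau\le t+L).$$
Summing over $0\le t\le N$, with $S_N=\sum_{t\le N}a_t$, yields $2LS_N\le LS_N+L^2\rho+2L^2\rho/p_0$. Hence $S_N\le3L\rho/p_0$ for every $N$. ∎

## References

[1] F. Heider. Attitudes and cognitive organization. *Journal of Psychology*, 21:107–112, 1946.

[2] D. Cartwright and F. Harary. Structural balance: A generalization of Heider's theory. *Psychological Review*, 63:277–293, 1956.

[3] W. Mei, P. Cisneros-Velarde, G. Chen, N. E. Friedkin, and F. Bullo. Dynamic social balance and convergent appraisals via homophily and influence mechanisms. *Automatica*, 110, 2019. arXiv:1710.09498.

[4] T. Antal, P. L. Krapivsky, and S. Redner. Dynamics of social balance on networks. *Physical Review E*, 72:036121, 2005.

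[5] S. A. Marvel, S. H. Strogatz, and J. M. Kleinberg. Energy landscape of social balance. *Physical Review Letters*, 103:198701, 2009.

[6] K. Kułakowski, P. Gawroński, and P. Gronek. The Heider balance: A continuous approach. *International Journal of Modern Physics C*, 16:707–716, 2005.

[7] S. A. Marvel, J. Kleinberg, R. D. Kleinberg, and S. H. Strogatz. Continuous-time model of structural balance. *Proceedings of the National Academy of Sciences*, 108:1771–1776, 2011.

[8] V. A. Traag, P. Van Dooren, and P. De Leenheer. Dynamical models explaining social balance and evolution of cooperation. *PLoS ONE*, 8:e60063, 2013.

[9] P. Cisneros-Velarde, N. E. Friedkin, A. V. Proskurnikov, and F. Bullo. Structural balance via gradient flows over signed graphs. arXiv:1909.11281.

[10] F. Liu, S. Cui, W. Mei, F. Dörfler, and M. Buss. Interplay between homophily-based appraisal dynamics and influence-based opinion dynamics: Modeling and analysis. arXiv:2005.11252.

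[11] G. Vaccario, P. J. Górski, G. Andres, M. S. Mariani, and J. A. Hołyst. Structural balance in complex networks: From measurement to dynamics, emergence and implications. arXiv:2611.21963.

[12] W. Mei, G. Chen, N. E. Friedkin, and F. Dörfler. Structural balance and interpersonal appraisals dynamics: Beyond all-to-all and two-faction networks. arXiv:2012.10151.

[13] E. A. Carlen, I. Jauslin, E. H. Lieb, and M. P. Loss. On the convolution inequality $f\ge f\star f$. arXiv:2002.04184.

[14] C. Altafini. Consensus problems on networks with antagonistic interactions. *IEEE Transactions on Automatic Control*, 58:935–946, 2013.

[15] H. Furstenberg and Y. Kifer. Random matrix products and measures on projective spaces. *Israel Journal of Mathematics*, 46:12–32, 1983.
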